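# Two Fixed Frames Break the 1/F Barrier for Factored Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factored image with $F$ channels in one coordinate frame approximates a disc with squared error of order $1/F$, however the frame is rotated. Architectures such as TILTED add up factors from several frames, so that each frame can align with part of a scene. We show that a second frame helps for a reason unrelated to alignment. (1) In any two fixed frames with different axes, every bounded, compactly supported image of bounded variation has an $F$-channel approximation with squared error $O(F^{-22/21})$. (2) With a bounded number of frames, no power gain is possible if each frame contributes a nonnegative image. With any number of frames, the worst-case exponent is at most $2$. (3) For the corresponding class of volumes, vector-matrix factors have worst-case error $1/F$ up to a logarithm, even with a learned rotation for every channel. Multiplicative tri-planes achieve $O(F^{-43/42})$ in two fixed frames sharing exactly one axis. All results concern best approximation by sums of channels, without a nonlinear decoder, and the constants in the improved rates are very large.

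## 1. Introduction

The outline of an object usually turns through every direction, while a factored feature grid has only a few axes. Yi, Zeng, Buchanan and Ma [1] quantified this mismatch. An axis-aligned square has rank one. After a rotation by $\pi/4$, its rank-$F$ approximations at sufficiently high resolution have mean squared error at least $c/F$. Their architecture, TILTED, responds by dividing its channels among several learned rotations.

The theory in [1] concerns a single frame, which leaves open what several frames can represent together. If their only role is alignment, the answer should be disappointing. Finitely many frames are tangent to a circle at only finitely many points. One would therefore expect them to improve the constant in the $1/F$ law and leave its exponent unchanged.

We prove that the exponent improves as soon as there are two frames. One frame can store many unrelated edge elements in a few channels, at the price of creating artifacts. These artifacts can be confined to a small family of parallel lines, where the other frame removes them cheaply. Our contributions, all for linear decoding, are as follows.

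**(1)** We obtain error $O(F^{-22/21})$ for all bounded, compactly supported images of bounded variation, in any two frames with different axes (Theorem 1). The proof rests on an exact decomposition. An $s\times s$ matrix with at most $s$ nonzero entries is a matrix of rank $O(s^{0.9544})$ plus a matrix supported on $O(s^{0.9544})$ anti-diagonals (Theorem 2).

**(2)** We show that, for a bounded number of frames, the gain needs both a second frame and negative values. We also bound the gain available from arbitrarily many learned frames (Theorem 3).

**(3)** We determine, up to a logarithm, the worst-case rate of vector-matrix volumes with arbitrarily many learned rotations on the analogous class of 3D scenes. Two fixed frames of multiplicative tri-planes sharing exactly one axis achieve a better exponent (Theorem 4).

## 2. Related Work

### 2.1 Factored Fields and Transformations of Domain

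TensoRF [2] uses CP and vector-matrix decompositions, and K-Planes [3] multiplies three planar factors. TILTED [1] composes these with learned rotations, building on transform-invariant low-rank textures [4]. The lower bound of [1] and later error analyses of factored fields [5, 6] use matrix or tensor rank in a single frame. Such arguments do not apply to sums across frames, because a channel in one frame can have infinite rank in another.

### 2.2 Approximation of Edges

Keeping $N$ wavelet coefficients of an image of bounded variation gives squared error $O(1/N)$ [7]. Wedgelets [8] and curvelets [9] do better when the edges are smooth, using a number of orientations that grows with the resolution. We use two frames and assume no smoothness of the edges. Our budget counts channels, each containing two arbitrary one-dimensional profiles, so our rates are not rates per stored coefficient.

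Our lower bounds for arbitrary frames follow Maiorov's strategy for ridge functions [10], which projects onto polynomials and counts sign patterns; see also [11]. Our bound for nonnegative contributions uses the elliptical potential argument familiar from linear bandits [12].

### 2.3 Cancellation Between Low-Rank Structures

The closest ancestor of our construction is the pointer-jumping protocol of Pudlák, Rödl and Sgall [13], extended by Brody and Sanchez [14]. It groups the entries of a permutation so that all cross terms lie in a sparse random graph, and saves a factor of order $\log n/\log\log n$. We borrow this idea of grouping and then canceling. Our cross terms must lie on parallel lines, and we need a power saving. To obtain both, we combine concatenated hashing, as in [15], with the polynomial rank bound for set intersections used by Frankl and Wilson [16].

Power savings are also known when certain graph tensors are split across two bipartitions of their indices; see Zhu, Ren and Liu [17] and the work cited there. Those results concern regroupings of tensor indices. Here the two structures differ by a rotation of the plane, and the sparse target is arbitrary.

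## 3. Low-Rank Grids Work Better in Pairs

For $d\in\{2,3\}$, let $\mathcal B_d$ be the set of functions $X:\mathbb R^d\to[0,1]$ that are supported in the unit ball and have total variation at most $20$. The value $20$ affects only constants. The class $\mathcal B_2$ contains the indicator $X_\circ$ of the unit disc and all rotations of the square studied in [1].

The *frame* $\theta$ has coordinates
$$x_\theta=x\cos\theta+y\sin\theta,\qquad y_\theta=-x\sin\theta+y\cos\theta .$$
A *channel* in this frame is a function $u(x_\theta)v(y_\theta)$ with real $u,v\in L^2(\mathbb R)$. As in the theoretical model of [1], we omit the neural decoder and add the channels. For a set of frames $\Theta$, put
$$E_F(X;\Theta)=\inf\Big\{\|X-Y\|_{L^2(\mathbb R^2)}^2:\ Y\text{ is a sum of }F\text{ channels in frames from }\Theta\Big\}.$$

**Theorem 1 (two frames).** *Suppose $\theta_1-\theta_2\notin\frac\pi2\mathbb Z$. There is a constant $C$, depending only on $\theta_1-\theta_2$, such that for all $X\in\mathcal B_2$ and $F\ge1$,*
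$$E_F(X;\{\theta_1,\theta_2\})\le C\,F^{-22/21}.$$

The frames are chosen before the image. The saving is also present on a fixed pixel grid, where it is exact. Write $\|M\|_1$ for the sum of the absolute values of the entries of a matrix $M$.

**Theorem 2 (sparse matrices).** *There is an absolute constant $C$ such that every real $s\times s$ matrix $M$ with at most $s$ nonzero entries can be written as $M=A+B$, where*

- *$A$ has rank at most $Cs^{0.9544}$;*
- *$B$ is supported on at most $Cs^{0.9544}$ anti-diagonals $\{x+y=t\}$;*
- *$\|B\|_1\le Cs^{1/4}\|M\|_1$.*

An anti-diagonal with arbitrary entries has the form $\mathbf 1[x+y=t]\,v(x-y)$, so it is one channel in the diagonal frame. Thus every permutation matrix, which needs $s$ axis-aligned channels, needs only $O(s^{0.9544})$ channels in two frames.

The next result identifies what the gain depends on.

**Theorem 3 (limits in the plane).** *The following hold for all $F\ge1$, with $c>0$ absolute.*

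**(a)** *For every $\theta$, we have $E_F(X_\circ;\{\theta\})\ge c/F$, and $E_F(X;\{\theta\})\le 40/F$ for all $X\in\mathcal B_2$.*

**(b)** *Let $Y=Y_1+\dots+Y_T$, where each $Y_t$ is nonnegative and is a sum of at most $F$ channels in some frame $\theta_t$. Then*
$$\|X_\circ-Y\|_2^2\ge \frac{c_T}{F\log 2F},$$
*where $c_T>0$ depends only on $T$.*

**(c)** *Even when every channel has its own frame,*
$$\sup_{X\in\mathcal B_2}E_F(X;\mathbb R)\ge \frac{c}{(F\log 2F)^2}.$$

On the disc, two arbitrary frames with different axes therefore outperform the best single frame by a power of $F$. For large $F$, every near-optimal two-frame fit must contain a frame whose contribution is negative somewhere.

In three dimensions the answer depends on the decomposition.

- A *vector-matrix channel* is $(u\otimes w)\circ R$, with $u\in L^2(\mathbb R)$, $w\in L^2(\mathbb R^2)$ and $R\in\mathrm{SO}(3)$. Rotated CP channels are a special case.
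- A *tri-plane channel in frame $\theta$* is a square-integrable product $f(x_\theta,y_\theta)\,g(x_\theta,z)\,h(y_\theta,z)$.

**Theorem 4 (volumes).** *The following hold for all $F\ge1$.*

**(a)** *Let $E_F^{\rm VM}(X)$ be the infimal squared $L^2(\mathbb R^3)$ error of a sum of $F$ vector-matrix channels, each with its own rotation. For an absolute constant $c>0$,*
$$\frac{c}{F\log 2F}\le\sup_{X\in\mathcal B_3}E_F^{\rm VM}(X)\le\frac{40}{F}.$$
*One fixed rotation suffices for the upper bound.*

**(b)** *If $\theta\notin\frac\pi2\mathbb Z$, every $X\in\mathcal B_3$ is within squared error $C_\theta F^{-43/42}$ of a sum of $F$ tri-plane channels in the frames $0$ and $\theta$.*

## 4. Cancellation Across Frames

We describe the construction behind Theorem 2 here and give all proofs in the appendices.

**Sharing channels.** The rank-one matrix $(e_x+e_{x'})(e_y+e_{y'})^\top$ draws the two pixels $(x,y)$ and $(x',y')$. It also draws artifacts at $(x,y')$ and $(x',y)$. We seek large groups of pixels whose artifacts all lie on one small set of anti-diagonals.

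**Positioning the artifacts.** Choose $D$ random frequencies $\lambda_k$, with $D$ proportional to $\log s$. Each pixel selects half of the indices $k$. It records the phase $\lambda_kx$ at the selected indices and the phase $-\lambda_ky$ at the others. Pixels with nearly equal records form a group.

Suppose $(x,y)$ and $(x',y')$ belong to one group, and only the first selected $k$. Then $\lambda_k(x+y')$ is close to an integer. If this occurs for many $k$, the artifact $(x,y')$ lies on a rare kind of anti-diagonal. The set of such anti-diagonals is the same for all groups.

**Suppressing the remaining artifacts.** Two pixels in a group may have made similar selections. We remove their cross terms with a low-degree polynomial in the number of differing selections. This raises the rank of a group, but the rank stays polynomially smaller than the number of pixels the group can hold.

**Passing to images.** At resolution $n$, an image of bounded variation has roughly at most $n$ significant wavelet coefficients. We apply the matrix construction to each array of coefficients.

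## 5. Conclusion

For linearly decoded factors, multiple frames provide approximation power beyond alignment. Two fixed frames improve the worst-case exponent for images of bounded variation. For the corresponding volumes, learned rotations cannot improve the exponent of vector-matrix factors, while two frames of multiplicative tri-planes exceed it.

The optimal two-frame exponent in the plane lies between $22/21$ and $2$, and we do not determine it. Our constants are too large to predict behavior at practical channel counts. We also make no claim that gradient descent finds these representations.

## Appendix A. Proofs for Theorems 1 and 2

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They depend only on the quantities permitted in the statement being proved. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$, and $\{t\}$ for its fractional part.

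### A.1 Proof of Theorem 2

Index rows and columns by $1,\dots,s$, and assume $s\ge2$. Let $D$ be the least positive multiple of $8$ for which
$$512^DN\ge4s,\qquad\text{where }N=\binom D{D/2}. \tag{A.1}$$
Since $\binom{2j}{j}\ge 4^j/(2j+1)$, minimality gives $2^{10D}\le Cs\log s$. Set
$$h=D/8,\qquad V=\sum_{j\le h}\binom Dj,\qquad K=512^DV .$$
The binary entropy of $1/8$ is less than $0.5436$. Hence $V\le2^{0.5436D}$ and
$$K\le 2^{9.5436D}\le C(s\log s)^{0.95436}. \tag{A.2}$$

**Crowded rows and columns.** At most $16s/N\le4\cdot512^D$ rows and columns contain more than $N/8$ nonzero entries. Their entries form a matrix of rank at most $4K$, which we put into $A$.

Let $\Omega$ be any nonempty subset of the remaining nonzero positions. We will find $G\subseteq\Omega$ with $|G|\ge|\Omega|/4$ and a decomposition of the restriction of $M$ to $G$,
$$M|_G=A'+B',\qquad \operatorname{rank}A'\le K,\qquad \|B'\|_1\le4^D\|M|_G\|_1, \tag{A.3}$$
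with $B'$ supported on at most $4K$ anti-diagonals.

**Random labels.** Draw $\lambda_k,\omega_k$ uniformly from $[0,1)$ for $1\le k\le D$. For each $p=(x,y)\in\Omega$, draw a uniformly random subset $R_p\subset\{1,\dots,D\}$ of size $D/2$. Make all draws independently. Define the label $\sigma(p)\in\{0,\dots,511\}^D$ by
$$\sigma_k(p)=\begin{cases}\lfloor512\,\{\lambda_kx+\omega_k\}\rfloor,&k\in R_p,\\ \lfloor512\,\{-\lambda_ky+\omega_k\}\rfloor,&k\notin R_p.\end{cases}$$
Say that distinct points $p,p'$ *collide* if $R_p=R_{p'}$ and $\sigma(p)=\sigma(p')$.

For distinct integers $x,x'$, the pair $(\lambda_kx+\omega_k,\lambda_kx'+\omega_k)$ is uniform modulo $\mathbb Z^2$, and likewise for $y$. Points in different rows and different columns therefore collide with probability $512^{-D}/N$. Any other pair collides with probability at most $1/N$, and each point shares a row or column with at most $N/4$ others. By (A.1), a given point takes part in a collision with probability at most
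$$\frac{s}{512^DN}+\frac14\le\frac12 .$$
Let $G$ be the set of points that take part in no collision. Then $\mathbb E|G|\ge|\Omega|/2$, so $|G|\ge|\Omega|/4$ with probability at least $1/3$.

**The anti-diagonals.** Define
$$S=\big\{t\in\{2,\dots,2s\}:\ \|\lambda_kt\|_{\mathbb T}<1/512\text{ for at least }h\text{ indices }k\big\}.$$
For fixed $t$, these $D$ events are independent and each has probability $2^{-8}$. Thus
$$\mathbb E|S|\le2s\binom Dh2^{-8h}\le2sV2^{-D}\le K,$$
where the last step uses (A.1) and $N\le2^D$. Consequently $|S|>4K$ with probability at most $1/4$. Fix an outcome for which $|G|\ge|\Omega|/4$ and $|S|\le4K$.

**The low-rank part.** Let
$$\phi(j)=\prod_{i=1}^{h-1}\Big(1-\frac ji\Big).$$
Then $\phi(0)=1$ and $\phi(j)=0$ for $1\le j<h$. For $h\le j\le D$ we have $|\phi(j)|=\binom{j-1}{h-1}\le2^D$. Define a matrix on $G\times G$ by
$$W_{pp'}=\mathbf 1[\sigma(p)=\sigma(p')]\;\phi\big(|R_p\setminus R_{p'}|\big).$$
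It is block diagonal, with at most $512^D$ blocks. Within a block, column $p'$ is the function
$$p\mapsto\phi\Big(\sum_{k\notin R_{p'}}\mathbf 1[k\in R_p]\Big).$$
This is a polynomial of degree less than $h$ in $D$ Boolean variables. It lies in the span of the at most $V$ functions $p\mapsto\mathbf 1[I\subseteq R_p]$ with $|I|<h$. Hence $\operatorname{rank}W\le K$.

Writing $p=(x,y)$ and $p'=(x',y')$, set
$$A'=\sum_{p,p'\in G}M_p\,W_{pp'}\;e_x\,e_{y'}^\top .$$
This is $W$ multiplied by one matrix on the left and another on the right, so its rank is at most $K$. The terms with $p=p'$ sum to $M|_G$.

Consider a nonzero term with $p\ne p'$. The two labels agree and the points do not collide, so $R_p\ne R_{p'}$. These sets have equal size, so $|R_p\setminus R_{p'}|\ge1$. The zeros of $\phi$ then force $|R_p\setminus R_{p'}|\ge h$.

For each $k\in R_p\setminus R_{p'}$, the numbers $\{\lambda_kx+\omega_k\}$ and $\{-\lambda_ky'+\omega_k\}$ lie in one half-open interval of length $1/512$. Therefore $\|\lambda_k(x+y')\|_{\mathbb T}<1/512$ for at least $h$ indices, and $x+y'\in S$.

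It follows that $B'=M|_G-A'$ is supported on the anti-diagonals indexed by $S$. Each block of $W$ has at most $N\le2^D$ columns, so $\|B'\|_1\le4^D\|M|_G\|_1$. This proves (A.3).

**Iteration.** Start with all remaining nonzero positions, remove $G$, and repeat with fresh randomness. After $O(\log s)$ rounds no positions remain. The total rank and the total number of anti-diagonals are $O(K\log s)$, which is $O(s^{0.9544})$ by (A.2). The sets $G$ are disjoint, so
$$\|B\|_1\le4^D\|M\|_1\le C(s\log s)^{1/5}\|M\|_1\le Cs^{1/4}\|M\|_1 .\qquad\blacksquare$$

### A.2 Proof of Theorem 1

The class $\mathcal B_2$ is invariant under rotation, so we may take the frames to be $0$ and $\theta$.

Fix $\kappa=12500$. By [18], there is an orthonormal wavelet system whose scaling function $\psi^0$ and wavelet $\psi^1$ are compactly supported and of class $C^\kappa$, with $\int\psi^1=0$. The functions
$$n^{d/2}\prod_{i=1}^d\psi^{e_i}(nx_i-k_i),\qquad n=1,2,4,\dots,\quad e\in\{0,1\}^d,\quad k\in\mathbb Z^d,$$
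with $e=0$ allowed only for $n=1$, form an orthonormal basis of $L^2(\mathbb R^d)$. We call the coefficients with a given $(n,e)$ an *array at resolution $n$*.

Let $s\ge2$ be an integer. Discard all arrays of $X$ at resolution $n>s$. In each of the other $O(\log s)$ arrays, keep the $s$ coefficients of largest magnitude. By Lemma A.1 below, the squared error is $O((\log s)/s)$, and each retained array has $\ell^1$ norm $O(1)$.

Apply Lemma A.2 to each retained array. This uses $O(s^{0.9545}\log s)$ channels in total and adds an error of norm $O((\log s)/s)$.

Take $s=\lfloor F^{1.04765}\rfloor$. Since $1.04765\cdot0.9545<1$, the number of channels is at most $F$ for large $F$. Since $1.04765>22/21$, the squared error is $O(F^{-22/21})$. The zero approximation covers the remaining values of $F$ after enlarging the constant. $\blacksquare$

### A.3 Supporting Results

**Lemma A.1.** *Let $\mathbf c$ be an array of $X\in\mathcal B_d$ at resolution $n$. Its nonzero entries have indices $|k_i|\le Cn$, and*
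$$\|\mathbf c\|_1\le Cn^{d/2-1},\qquad\|\mathbf c\|_2^2\le C/n .$$
*After its $m$ largest entries are removed, the remaining squared $\ell^2$ norm is at most $Cn^{d-2}/m$.*

*Proof.* The index bound follows from compact support, and $0\le X\le1$ gives $\|\mathbf c\|_\infty\le Cn^{-d/2}$.

If $e\ne0$, one factor of each basis function is $\psi^1$, which has a compactly supported antiderivative. Integration by parts bounds the coefficient by $Cn^{d/2-1}$ times the variation of $X$ on a cube of side $C/n$ about $k/n$. These cubes have bounded overlap, which gives the $\ell^1$ bound. If $e=0$, then $n=1$ and there are $O(1)$ coefficients.

Finally, $\|\mathbf c\|_2^2\le\|\mathbf c\|_1\|\mathbf c\|_\infty$, and every entry outside the $m$ largest has magnitude at most $\|\mathbf c\|_1/m$. $\square$

**Lemma A.2.** *Fix $\theta\notin\frac\pi2\mathbb Z$ and $\alpha,\beta\in\{\psi^0,\psi^1\}$. Let $n\le s$, and suppose $\mathbf c$ has at most $s$ nonzero entries, all with $|i|,|j|\le Cn$. Then*
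$$\sum_{i,j}\mathbf c_{ij}\,n\,\alpha(nx-i)\,\beta(ny-j)$$
*is within $L^2$ distance $C\|\mathbf c\|_1/s$ of a sum of at most $Cs^{0.9545}$ channels in the frames $0$ and $\theta$.*

*Proof.* Put $L=1/\min(|\cos\theta|,|\sin\theta|)$. The maps
$$\xi(i)=\lfloor Li\cos\theta\rfloor,\qquad\eta(j)=\lfloor Lj\sin\theta\rfloor$$
are injective on $\mathbb Z$. Place $\mathbf c_{ij}$ at position $(\xi(i),\eta(j))$ of a matrix of side $O(s)$, padding with zeros so that the side is at least $s$. Apply Theorem 2 after translating the indices, and restrict to the rows and columns in use.

We obtain $\mathbf c=A+B$ with $\operatorname{rank}A\le Cs^{0.9544}$ and $\|B\|_1\le Cs^{1/4}\|\mathbf c\|_1$. The array $B$ is supported where $\xi(i)+\eta(j)\in S$, for a set $S$ of at most $Cs^{0.9544}$ integers.

Each rank-one term of $A$ gives one channel in frame $0$. Let $Z$ be the function with coefficient array $B$. On the support of the basis function with index $(i,j)$,
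$$Lnx_\theta=\xi(i)+\eta(j)+O(1).$$
Thus $Z$ vanishes unless $x_\theta$ lies in one of $|S|$ intervals of length $C/n$. The triangle inequality also gives $\|\partial_{x_\theta}^\kappa Z\|_2\le Cn^\kappa\|B\|_1$.

Let $w=\lceil s^{0.0001}\rceil$, and partition the $x_\theta$ axis into intervals of length $1/(nw)$. For each $y_\theta$, project $Z$ orthogonally onto the polynomials of degree less than $\kappa$ on each interval. Only $Cw|S|$ intervals contribute, and each gives $\kappa$ channels in frame $\theta$. This makes at most $Cs^{0.9545}$ channels. By Taylor's formula with integral remainder, the error has norm at most
$$(nw)^{-\kappa}\|\partial_{x_\theta}^\kappa Z\|_2\le Cs^{-5/4}s^{1/4}\|\mathbf c\|_1 .\qquad\square$$

## Appendix B. Proofs for Theorems 3 and 4

### B.1 Proof of Theorem 3

**Part (a).** For the upper bound, divide $[-1,1]$ into $F$ equal intervals and average $X$ over each of them in the variable $x_\theta$. The result $\bar X$ is a sum of $F$ channels. Since $|X-\bar X|\le1$, the one-dimensional Poincaré inequality gives
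$$\|X-\bar X\|_2^2\le\|X-\bar X\|_{L^1}\le\frac2F\,\mathrm{TV}(X)\le\frac{40}F. \tag{B.1}$$

For the lower bound, we may take $\theta=0$ by symmetry. Restrict to $x,y\in[1/2,\sqrt3/2]$ and substitute $a=x^2-1/4$ and $b=3/4-y^2$. This preserves rank and changes area by a bounded factor. The disc becomes the kernel $\mathbf 1[a<b]$ on $[0,1/2]^2$. This is the Volterra kernel, with singular values $1/((2k-1)\pi)$ for $k\ge1$. By the Schmidt approximation theorem, the error is at least $c\sum_{k>F}(2k-1)^{-2}\ge c/F$.

**Part (b).** Constants here depend on $T$. Let $\varepsilon=\|X_\circ-Y\|_2^2$. We show that there is $c_1>0$ such that, for all sufficiently large integers $n$,
$$\varepsilon\le c_1/n\quad\Longrightarrow\quad n\le CF\log n. \tag{B.2}$$
Taking $n$ to be a large constant multiple of $F\log2F$ then proves the claim.

*Choosing test regions.* The axes of the frames meet the unit circle in at most $4T$ points. Hence there is an arc of length at least $c$ on which $|x_{\theta_t}|,|y_{\theta_t}|\ge c$ for every $t$. Place discs of radius $1/n$ internally tangent to this arc, with tangency points spaced $L/n$ apart. For a sufficiently large constant $L$, there are $m_0\ge cn$ discs, and in each frame they have two properties.

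- Their projections onto either axis are pairwise disjoint.
- Number them by increasing $x_{\theta_t}^2$. If $p_i$ and $p_j$ lie in discs $i$ and $j$ with $j<i$, then
$$x_{\theta_t}(p_i)^2+y_{\theta_t}(p_j)^2=|p_j|^2+x_{\theta_t}(p_i)^2-x_{\theta_t}(p_j)^2\ge1+\frac{cL-C}{n}>1. \tag{B.3}$$

The part of the unit disc where $Y<1/2$ has area at most $4\varepsilon$. For small $c_1$, at least half of the small discs therefore have $Y\ge1/2$ on at least half their area. By pigeonhole, there is one index $t$ and there are $m\ge m_0/(2T)$ discs in each of which $Y_t\ge1/(2T)$ on a set $G_i$ of area at least $c/n^2$. Keep only these discs, ordered as in (B.3), and use the coordinates of frame $\theta_t$.

*Sampling a matrix.* Draw independent uniform points $(x_i,y_i)\in G_i$, and set $H_{ij}=Y_t(x_i,y_j)$. Then $\operatorname{rank}H\le F$ and $H_{ii}\ge1/(2T)$.

Each point $(x_i,y_j)$ has density at most $Cn^2$, and these densities have disjoint supports for different pairs $(i,j)$. Nonnegativity gives $0\le Y_t\le Y$. Using (B.3),
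$$\mathbb E\sum_{j<i}H_{ij}^2\le Cn^2\varepsilon\le Cn,\qquad\mathbb E\sum_{i,j}H_{ij}^2\le Cn^2\|Y\|_2^2\le Cn^2 .$$
Fix an outcome satisfying both bounds up to a factor of $3$. Since $m\ge cn$, at least $m/2$ rows $i$ satisfy $\sum_{j<i}H_{ij}^2\le C$.

*Bounding its rank.* By the singular value decomposition, $H_{ij}=u_i^\top v_j$ with $u_i,v_j\in\mathbb R^F$, $\|u_i\|\le1$ and $\sum_j\|v_j\|^2\le Cn^2$. Put $\Lambda_i=I+\sum_{j<i}v_jv_j^\top$. For each of the rows just selected, Cauchy–Schwarz gives
$$(2T)^{-2}\le(u_i^\top\Lambda_iu_i)(v_i^\top\Lambda_i^{-1}v_i)\le C\,v_i^\top\Lambda_i^{-1}v_i .$$
Since $\det\Lambda_{i+1}=(1+v_i^\top\Lambda_i^{-1}v_i)\det\Lambda_i$, we conclude that
$$(1+c)^{m/2}\le\det\Lambda_{m+1}\le(1+Cn^2)^F .$$
This proves (B.2).

**Part (c).** This is Lemma B.1 below with $d=2$. $\blacksquare$

### B.2 Proof of Theorem 4

**Part (a).** The averaging argument (B.1) works unchanged in three dimensions and produces $F$ vector-matrix channels. The lower bound is Lemma B.1 with $d=3$.

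**Part (b).** Let $s\ge2$ be an integer, and put $K=\lceil s^{0.9545}\rceil$ and $n_*=\sqrt{sK}\le s$. Discard the wavelet arrays at resolution $n>n_*$, and keep the $sK$ largest coefficients in each other array. By Lemma A.1, summed over dyadic $n$, the squared error is at most
$$\frac C{n_*}+\frac{Cn_*}{sK}\le\frac C{n_*}.$$

Split each retained array into layers according to its third index $l$. Layer $l$ contributes a function of $(x,y)$ times $\gamma_l(z)=n^{1/2}\psi^{e_3}(nz-l)$. At most $K$ layers contain more than $s$ coefficients, and each of these is a single tri-plane channel.

Apply Lemma A.2 to every other layer. After padding with zero channels, its approximation has the form
$$\sum_{j\le CK}u_{lj}(x_{\theta_j})\,v_{lj}(y_{\theta_j})\,\gamma_l(z),$$
where $\theta_j\in\{0,\theta\}$ does not depend on $l$. Divide the indices $l$ into $O(1)$ residue classes, so that within a class the functions $\gamma_l$ are supported in disjoint intervals $I_l$. Within one class,
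$$\sum_lu_{lj}\,v_{lj}\,\gamma_l=\Big(\sum_lu_{lj}(x_{\theta_j})\gamma_l(z)\Big)\Big(\sum_lv_{lj}(y_{\theta_j})\mathbf 1_{I_l}(z)\Big),$$
which is one tri-plane channel.

We have used $O(K\log s)$ channels in total. By the $\ell^1$ bound of Lemma A.1, the errors from Lemma A.2 have total norm $O(n_*^{1/2}/s)$. Their squared norm is thus $O(1/n_*)$, and the overall squared error is $O(s^{-0.97725})$.

Take $s=\lfloor F^{1.04765}\rfloor$ as before. The claim follows because $1.04765\cdot0.97725>43/42$. $\blacksquare$

### B.3 Supporting Results

We use two published facts.

**Sign patterns [19, 20].** A family of $\ell$ real polynomials of degree at most $\delta$ in $r\le\ell$ variables takes at most $(C\delta\ell/r)^r$ sign patterns in $\{-,0,+\}^\ell$, for an absolute constant $C$.

**Convex concentration [21].** If $\xi$ has independent coordinates in $[0,1]$ and $f$ is convex and $1$-Lipschitz, then
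$$\Pr\big(|f(\xi)-\operatorname{median}f(\xi)|\ge t\big)\le4e^{-t^2/4}.$$

**Lemma B.1.** *Let $d\in\{2,3\}$ and $F\ge1$. There is $X\in\mathcal B_d$ such that*
$$\|X-Y\|_2^2\ge c\,(F\log2F)^{d-4}$$
*for every $Y=\sum_{j\le F}(u_j\otimes w_j)\circ R_j$ with $u_j\in L^2(\mathbb R)$, $w_j\in L^2(\mathbb R^{d-1})$ and $R_j\in\mathrm{SO}(d)$.*

*Proof.* Put $n=\lceil C_1F\log2F\rceil$ and $\nu=n^d$. The large constant $C_1$ is chosen last, and no constant denoted by $C$ below depends on it.

Fix a nonzero smooth function $0\le b\le1$ supported in $(0,1/2)^d$. The functions $b_k(p)=b(np-k/2)$, for $k\in\{0,\dots,n-1\}^d$, have disjoint supports in the unit ball. Define an isometry $J:\mathbb R^\nu\to L^2(\mathbb R^d)$ by
$$J\xi=\sum_k\xi_k\,b_k/\|b_k\|_2 .$$

*Reduction to finite dimension.* Let $\Pi$ be the orthogonal projection onto the functions $P(p)e^{-n|p|^2/2}$, where $P$ is a polynomial of degree at most $N$. The operator $\mathcal H=-\Delta/n+n|p|^2$ acts on the correspondingly scaled Hermite functions of degree $j$ by the eigenvalue $2j+d$. Every $f$ in the range of $J$ satisfies
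$$\langle\mathcal Hf,f\rangle=\|\nabla f\|_2^2/n+n\big\||p|f\big\|_2^2\le Cn\|f\|_2^2 .$$
We may therefore choose $N\le Cn$ so that $\|(I-\Pi)f\|_2\le\|f\|_2/100$ on that range.

The projection $\Pi$ commutes with rotations. Moreover, $\Pi(u\otimes w)$ depends only on the Hermite coefficients of $u$ and $w$ of degree at most $N$, and is bilinear in them. Collect these coefficients of the $u_j$, together with the entries of the $R_j$, in a vector $\vartheta$ of length at most $CFn$. Then
$$J^*\Pi Y\in\operatorname{range}G(\vartheta),$$
where $G(\vartheta)$ has one column for each retained Hermite coefficient of the $w_j$.

The entries of $G(\vartheta)$ are polynomials in $\vartheta$ of degree at most $N+1$, because a rotation replaces $P(p)$ by $P(Rp)$ and fixes the Gaussian. The number of columns is at most $CFn^{d-1}$, which is at most $\nu/2$ for large $C_1$.

Let $Q(\vartheta)$ be the orthogonal projection onto the complement of this range. Then $\operatorname{tr}Q(\vartheta)\ge\nu/2$, and
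$$\|J\xi-Y\|_2\ge\|J^*\Pi(J\xi-Y)\|\ge\|Q(\vartheta)\xi\|-\|\xi\|/100. \tag{B.4}$$

*Counting the projections.* We have
$$Q(\vartheta)=\lim_{t\to\infty}\big(I+t^2G(\vartheta)G(\vartheta)^\top\big)^{-1}.$$
The entries of this inverse lie in $[-1,1]$. They are ratios of polynomials in $(\vartheta,t)$ of degree at most $\nu(2N+4)$, with positive denominator. Compare every entry with every multiple of $\nu^{-2}$ in $[-1,1]$. By the sign-pattern bound, these comparisons have at most $\exp(CFn\log n)$ joint outcomes.

Assign to each $\vartheta$ an outcome that occurs for arbitrarily large $t$. Two projections with the same outcome differ by at most $\nu^{-2}$ in each entry, and hence by at most $1/\nu$ in operator norm. Choose one representative projection for each assigned outcome.

*A random scene.* Let the coordinates of $\xi\in\{0,1\}^\nu$ be independent with mean $\mu=n^{2-d}/2$. For each representative $Q$,
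$$\mathbb E\|Q\xi\|^2\ge\mu(1-\mu)\operatorname{tr}Q\ge n^2/8 .$$
By convex concentration, $\|Q\xi\|$ has mean squared deviation at most $16$ from its median. The median is therefore at least $n/\sqrt8-4$. For large $n$, a second application gives
$$\Pr(\|Q\xi\|\le n/4)\le4e^{-n^2/1600}.$$

For large $C_1$, the union of these events over all representatives has probability less than $1/2$, uniformly in $F$. By Markov's inequality, $\|\xi\|^2\le n^2$ with probability at least $1/2$. Hence some $\xi$ has at most $n^2$ ones and satisfies $\|Q(\vartheta)\xi\|\ge n/4-1$ for every $\vartheta$. By (B.4), $\|J\xi-Y\|_2\ge n/5$ for every admissible $Y$.

Finally, set $X=a\sum_k\xi_kb_k$ with $a=c_0n^{d-3}$. Its total variation is at most $Can^2n^{1-d}=Cc_0$, so $X\in\mathcal B_d$ for a small constant $c_0$. The admissible functions $Y$ are closed under scalar multiplication, and so
$$\|X-Y\|_2^2\ge a^2\,n^{-d}\|b\|_2^2\,\frac{n^2}{25}\ge c\,n^{d-4}.\qquad\square$$
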